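# Nonlinear Readouts Do Not Rescue Bracket Counting in Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

El-Naggar, Madhyastha and Weyde proved that a single-cell linear RNN with a zero check counts brackets exactly if and only if its recurrent weight is 1 and its two increments are opposite and nonzero. We determine how far this extends to any number $d$ of cells followed by a feed-forward network. The first condition survives as an eigenvalue condition, and the second does not. We also find the sharp form of the first condition at finite length. For every fixed readout architecture, correct counting at length $N$ forces an eigenvalue of the recurrent matrix to lie within

$$(1+o(1))\;4\,(d!)^{1/d}\,N^{-1-1/d}$$

of 1. A linear readout attains this bound, including the constant. The results hold in exact arithmetic, with unbounded weights and no margin, for all readouts definable in an o-minimal structure. They follow from a linearisation theorem: if such a readout recognises balance from a sum of position-dependent vectors, then a linear readout computes the count on all but a bounded number of positions.

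## 1 Introduction

A linear recurrence followed by a feed-forward network is the basic block of many sequence models, and counting brackets is one of the simplest tasks that needs unbounded memory. El-Naggar et al. (2023a) studied the smallest case, in which one cell is updated by $h\mapsto Uh+a$ or $h\mapsto Uh+b$ and then compared with zero. They showed that it accepts the balanced strings exactly when $U=1$ and $a/b=-1$. They also observed that trained models miss these conditions and make errors on longer strings.

One might hope that more cells and a nonlinear readout remove the need for exact tuning. There is no shortage of information. A cell with $U=1/3$ and $a=-b=1$ stores its entire input in its ternary digits, so at each length some feed-forward network can count from its state. The question is whether a network of fixed size can keep doing so.

Our goals are to: a) identify the condition under which a linear RNN can count with a nonlinear readout, and b) determine how long it can count when the condition fails. We make four contributions:

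a) We prove that a readout that counts can be replaced by a linear one, after freezing a bounded number of input positions (Theorem 1).

b) We give a necessary and sufficient indicator condition for any number of cells (Theorem 2).

c) We determine the permitted deviation from this condition at length $N$, with the exact leading constant (Theorem 3).

d) We give examples showing that the condition on $a/b$ does not extend and that our hypotheses are needed (Section 5).

## 2 Related Work

Weiss et al. (2018) compared the counting abilities of recurrent architectures at finite precision. The closest work to ours gives exact conditions on the weights, for one linear cell (El-Naggar et al., 2023a) and for one ReLU cell (El-Naggar et al., 2023b). In the other direction, Orvieto et al. (2024) showed that linear recurrences followed by sufficiently large feed-forward networks are universal at a fixed length.

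Several limitations of linear recurrences are known under assumptions that stop the readout from exploiting very small differences between states. Sarrof et al. (2024) and Grazzi et al. (2025) obtain spectral obstructions to modular counting at finite precision. Li et al. (2026) bound the number of output switches of strictly stable layers, assuming a Lipschitz readout and a fixed margin. The curse of memory of Li et al. (2021) concerns linear readouts. We assume no bound on precision, no margin and no continuity, and we allow unstable recurrences. We know of no earlier necessary condition for bracket counting, or sharp length bound, in this generality.

Our main tool is the definable strong Erdős–Hajnal theorem of Chernikov and Starchenko (2018), which extends work of Alon et al. (2005). Fox, Kwan and Spink (2021) studied sumsets and signed sums inside definable sets that contain no line segment. Decision regions usually have interior, so we need a different statement, Lemma 2, about separating a sumset from its translate.

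Three classical devices also appear in the proofs. These are maximum-volume bases, rounding at a vertex in the manner of Beck and Fiala (1981), and the approximation of a function with small second differences by an affine function (Whitney, 1957).

## 3 Counting Behaviour with Nonlinear Readouts

We first define the networks and readouts, then prove the linearisation theorem and derive the indicator condition. The four published results that we use are stated as Facts 1–4 in Appendix A.

We write an opening bracket as $+1$ and a closing bracket as $-1$.

**Definition 1 (Balanced Bracket Language).** The *count* of a string $x$ is $c(x)=\sum_i x_i$, and $BB=\{x: c(x)=0\}$.

**Definition 2 (Linear Recurrent Network).** A $d$-cell Linear Recurrent Network (LRN) has parameters $U\in\mathbb R^{d\times d}$ and $a,b,h_0\in\mathbb R^d$. Its update is $h_t=Uh_{t-1}+a$ if $x_t=+1$, and $h_t=Uh_{t-1}+b$ if $x_t=-1$.

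The vectors $a$ and $b$ absorb the embedding and the bias. A complex cell counts as two real cells. With $v=(a-b)/2$, we have

$$h_t=g_t+\sum_{j=0}^{t-1}x_{t-j}\,U^jv,\tag{1}$$

where $g_t=U^th_0+\sum_{j<t}U^j(a+b)/2$ depends only on the length.

We identify a readout with the set of states that it accepts. We fix an o-minimal expansion of the real field, that is, one in which every definable subset of $\mathbb R$ is a finite union of points and intervals.

**Definition 3 (Tame Family).** A family $\mathcal S=\{S_\theta\}$ of subsets of $\mathbb R^d$, indexed by finitely many real parameters, is *tame* if $\{(y,\theta):y\in S_\theta\}$ is definable.

Consider any fixed feed-forward architecture built from affine maps, products, thresholds, ReLU, sigmoid, tanh, GELU, softmax and layer normalisation. As its weights range over all real values, its decision regions form a tame family (Wilkie, 1996; Speissegger, 1999). Families obtained from tame families by first-order formulas are again tame.

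**Definition 4 (Separation).** Let $N$ be even. A set $S$ *separates* a map $H:\{\pm1\}^N\to\mathbb R^d$ if $H(x)\in S$ whenever $c(x)=0$, and $H(x)\notin S$ whenever $c(x)=2$. It separates an LRN *at length $N$* if it separates $x\mapsto h_N$.

Separation is a weak requirement. It is necessary for accepting $BB$, and for solving either the binary or the ternary task of El-Naggar et al. (2023a) on all strings of length $N$.

### 3.1 Linearisation

**Theorem 1 (Linearisation of Counting Readouts).** For every tame family $\mathcal S$ on $\mathbb R^d$ there is a constant $K$ with the following property. Let $N$ be even, let $y,v_1,\dots,v_N\in\mathbb R^d$, and suppose that some $S\in\mathcal S$ separates $x\mapsto y+\sum_i x_iv_i$. Then there are a set $J$ of at most $K$ positions and a linear functional $\ell$ such that

$$\sum_{i\notin J}|\ell(v_i)-1|<1 .$$

Once the tokens in $J$ are frozen, $\ell$ therefore gives the count up to a known offset and an error below 1. This determines the count, because its possible values are 2 apart. The vectors $v_i$ are arbitrary, so the theorem also applies to long convolutions and to recurrences whose matrices vary with time.

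The proof needs two lemmas. For a nonempty bounded set $A$, write $\operatorname{osc}_A\varphi=\sup_A\varphi-\inf_A\varphi$. For linear $\varphi$, this quantity is additive under sums of sets. Call $A$ *$u$-wide* if $u\in\operatorname{conv}(A-A)$. We use two elementary properties.

- **(W1)** A $u$-wide set in $\mathbb R^d$ has a $u$-wide subset $A'$ with at most $2d+2$ points, by Carathéodory's theorem. Every linear $\varphi$ satisfies $\operatorname{osc}_{A'}\varphi\ge|\varphi(u)|$.
- **(W2)** If $\operatorname{osc}_A\varphi\ge2$ for every linear $\varphi$ with $\varphi(u)=1$, then $A$ is $u$-wide. Indeed, the separating hyperplane theorem puts $2u$ in the closure of $\operatorname{conv}(A-A)$. This convex set is symmetric, so it has 0 in its relative interior, and hence it contains $u$.

The first lemma shows that oscillation survives when a sum of three sets is cut by a hyperplane.

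**Lemma 1 (Slicing).** Let $\psi$ be a linear functional, and let $P_1,P_2,P_3$ be bounded sets with $\psi(P_i)=[-r_i,r_i]$ and $0\le r_1\le r_2,r_3$. Put $Q=(P_1+P_2+P_3)\cap\ker\psi$. For every linear $\varphi$ there is $\kappa\in\mathbb R$ such that

$$\operatorname{osc}_{P_1}(\varphi-\kappa\psi)\le4\operatorname{osc}_Q\varphi .$$

**Proof.** Let $\omega=\operatorname{osc}_Q\varphi$. Take any $p,p',p''\in P_1$ whose $\psi$-values are $s$, $s'$ and $(s+s')/2$. Choose $q,q'\in P_2$ and $w,w'\in P_3$ with $\psi(q)=\psi(w)=-s/2$ and $\psi(q')=\psi(w')=-s'/2$. The four points

$$p+q+w,\qquad p'+q'+w',\qquad p''+q+w',\qquad p''+q'+w$$

lie in $Q$. Subtracting the last two from the first two gives

$$|\varphi(p)+\varphi(p')-2\varphi(p'')|\le2\omega.\tag{2}$$

Choose $p_\pm\in P_1$ with $\psi(p_\pm)=\pm r_1$, taking the same point if $r_1=0$. Choose $\kappa,\kappa'$ so that $F=\varphi-\kappa\psi-\kappa'$ vanishes at $p_\pm$. Then (2) also holds for $F$. Let $\Lambda=\sup_{P_1}|F|$, which is finite.

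Given $p''\in P_1$, take $p=p_+$ if $\psi(p'')\ge0$, and $p=p_-$ otherwise. The number $2\psi(p'')-\psi(p)$ lies in $[-r_1,r_1]$, so it equals $\psi(p')$ for some $p'\in P_1$. Now (2) gives $2|F(p'')|\le\Lambda+2\omega$. Taking the supremum gives $\Lambda\le2\omega$, so $\operatorname{osc}_{P_1}F\le4\omega$. ∎

**Lemma 2 (Wide Sumsets Cannot Be Separated).** For every tame family $\mathcal S$ on $\mathbb R^d$ there is an integer $M$ with the following property. If $u\in\mathbb R^d$ and $A=A_1+\dots+A_M$ is a sum of $u$-wide sets, then no $S\in\mathcal S$ satisfies

$$A\subseteq S\qquad\text{and}\qquad(A+u)\cap S=\emptyset.\tag{3}$$

**Proof.** The case $u=0$ is immediate. Enlarge $\mathcal S$ by all its images under invertible affine maps. It remains tame, and we may now assume that $u$ is the first basis vector. We use induction on $d$.

**Base case: $d=1$.** Each $A_m$ contains two points at distance at least 1. Switching from the smaller to the larger point, one set at a time, gives $y_0,\dots,y_M\in A$ with $y_{m+1}\ge y_m+1$. Under (3), each $y_m$ is in $S$ and each $y_m+1$ is not. Thus $S$ has at least $M+1$ components, which contradicts Fact 1 for large $M$.

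**Induction step.** Let $\psi$ be the last coordinate, so that $\psi(u)=0$. We fix the following constants, all of which depend only on $\mathcal S$.

- Let $M'$ be given by the induction hypothesis for $\{S\cap\ker\psi:S\in\mathcal S\}$, and put $n=3M'$.
- Let $\delta$ and $\mathcal P$ be given by Fact 2, with $\alpha=1$, for the relations
$$R_S=\Big\{(y_1,\dots,y_n):\ \sum_i y_i\in S,\ \ u+\sum_i y_i\notin S\Big\}.$$
- By Fact 1, let $B$ bound the number of components of $\psi(P\cap[-\rho,\rho]^d)$ for all $P\in\mathcal P$ and $\rho>0$.
- With $C_0$ from Fact 3, choose $L$ such that $16C_0\sqrt{(2d+2)/L}<\delta/B$. Put $M=nL$.

Suppose that (3) holds. By (W1), we may assume that each $A_m$ has at most $2d+2$ points. Divide the sets into $n$ groups of size $L$. Let $\mu_i$ be the distribution of a sum of independent uniform elements, one from each set in group $i$.

The relation $R_S$ has measure 1 under $\mu_1\otimes\dots\otimes\mu_n$. Fact 2 therefore gives sets $P_i\in\mathcal P$ with $\mu_i(P_i)\ge\delta$ such that $P_1+\dots+P_n$ satisfies (3) in place of $A$.

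We shrink each $P_i$ in three steps, which preserves this last property.

1. Intersect it with a cube $[-\rho,\rho]^d$ containing the support of $\mu_i$.
2. Keep the part above one component of its $\psi$-image, chosen to have mass at least $\delta/B$.
3. Keep the points whose $\psi$-value lies between the least and greatest $\psi$-values of the remaining support points.

Now $P_i$ is bounded, $\psi(P_i)$ is a compact interval, and $\mu_i(P_i)\ge\delta/B$.

Let $\varphi$ be linear with $\varphi(u)=1$. Each $A_m$ has two points whose $\varphi$-values differ by at least 1, so Fact 3 applies with $\eta=1/(2d+2)$. Under $\mu_i$, the probability that $\varphi$ lies in a given interval of length 8 is then less than $\delta/B$. Hence

$$\operatorname{osc}_{P_i}\varphi\ge8\qquad\text{whenever }\varphi(u)=1.\tag{4}$$

Translate each $P_i$ so that $\psi(P_i)$ is centred at 0, and translate $S$ by the sum of these translations. For $k=1,\dots,M'$, put

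$$Q_k=(P_{3k-2}+P_{3k-1}+P_{3k})\cap\ker\psi .$$

Apply Lemma 1 to each triple, listing the set with the shortest interval first. If $\varphi(u)=1$, then also $(\varphi-\kappa\psi)(u)=1$, so (4) gives $\operatorname{osc}_{Q_k}\varphi\ge2$. By (W2), each $Q_k$ is $u$-wide.

The sum $Q_1+\dots+Q_{M'}$ lies in $S\cap\ker\psi$, and its translate by $u$ misses $S$. This contradicts the choice of $M'$. ∎

**Proof of Theorem 1.** Take $M$ from Lemma 2, and put $D=(d+1)^2$ and $K=2dDM$. If $N\le K$, let $J$ contain all positions. We may therefore assume that $N>K$.

We reserve $K$ positions (Part 1). If no suitable $\ell$ exists, we find two strings on the other positions whose counts are 0 and 2 and whose states are close (Part 2). Balanced choices on the reserved positions then contradict Lemma 2 (Part 3).

**Part 1: the reserved positions.** We choose $DM$ disjoint groups of positions, one at a time. Among the vectors $(v_i,1)\in\mathbb R^{d+1}$ at positions not yet chosen, take a basis of their span with maximum volume. It has at most $d+1\le2d$ elements. Add arbitrary unused positions to obtain a group $G$ of size $2d$.

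Let $J$ be the union of the groups and $I$ its complement. Then $|J|=K$ and $|I|$ is even.

Fix a group $G$ and a position $i\in I$. By Cramer's rule and maximality, $(v_i,1)$ is a combination of the basis chosen for $G$ with coefficients in $[-1,1]$. The last coordinate shows that these coefficients sum to 1. For a linear $\varphi$, let $\omega_G$ and $m_G$ be the length and midpoint of the smallest interval containing $\{\varphi(v_k):k\in G\}$. It follows that

$$|\varphi(v_i)-m_G|\le(d+1)\,\omega_G/2\qquad(i\in I).\tag{5}$$

**Part 2: two close strings.** Linear programming duality gives

$$\min_\ell\sum_{i\in I}|1-\ell(v_i)|=\max\Big\{\sum_{i\in I}z_i:\ z\in[-1,1]^I,\ \sum_{i\in I}z_iv_i=0\Big\}.$$

Suppose for a contradiction that this value is at least 1. By scaling, the polytope

$$\Big\{z\in[-1,1]^I:\ \sum_i z_iv_i=0,\ \sum_i z_i=1\Big\}$$

is nonempty. Let $z$ be a vertex. There are $d+1$ equality constraints, so at most $d+1$ coordinates of $z$ differ from $\pm1$. Round the non-integer coordinates up or down while preserving the sum, which is possible because their fractional parts sum to an integer. This gives $z'\in\{-1,0,1\}^I$ with

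$$\sum_i z'_i=1,\qquad\sum_i|z'_i-z_i|\le d+1 .$$

The number of nonzero entries of $z'$ is odd. Since $|I|$ is even, the number of zero entries is also odd. Choose $\zeta$ with entries $\pm1$ where $z'$ is zero, entries 0 elsewhere, and sum 1. Then $x^-=\zeta-z'$ and $x^+=\zeta+z'$ belong to $\{\pm1\}^I$ and have counts 0 and 2. Their contributions to the state differ by

$$u=2\sum_{i\in I}z'_iv_i=2\sum_{i\in I}(z'_i-z_i)v_i .$$

The coefficients $z'_i-z_i$ sum to zero. Therefore (5) gives, for every group $G$ and every linear $\varphi$,

$$|\varphi(u)|=2\,\Big|\sum_{i\in I}(z'_i-z_i)\big(\varphi(v_i)-m_G\big)\Big|\le D\,\omega_G.\tag{6}$$

**Part 3: the contradiction.** For each group, put

$$A_G=\Big\{\sum_{k\in G}x_kv_k:\ x\in\{\pm1\}^G,\ \sum_{k\in G}x_k=0\Big\}.$$

Exchanging opposite brackets between the positions where $\varphi(v_k)$ is largest and smallest shows that $\operatorname{osc}_{A_G}\varphi\ge2\omega_G$. By (6) and (W2), the sum of any $D$ of the sets $A_G$ is $u$-wide. Translation preserves wideness, so

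$$A=y+\sum_{i\in I}x_i^-v_i+\sum_G A_G$$

is a sum of $M$ sets that are $u$-wide.

Every point of $A$ is the state of a string with count 0. Every point of $A+u$ is the state of a string with count 2. Thus $S$ satisfies (3), contrary to Lemma 2. ∎

**Remark (Piecewise Linear Readouts).** If $S$ is a Boolean combination of $s$ half-spaces, the constant is explicit. Under (3), for every $y'\in A$, one of the half-spaces contains exactly one of $y'$ and $y'+u$. Normalising its functional by $\varphi(u)=1$ confines $\varphi(y')$ to a fixed interval of length 1. Shrink the $A_m$ by (W1), and let $y'$ be a sum of independent uniform elements of them. By Fact 3, each of these $s$ events has probability at most $2C_0\sqrt{(2d+2)/M}$. Hence $M=O(ds^2)$ and $K=O(d^4s^2)$ suffice.

### 3.2 The Indicator Condition

Suppose that a member of $\mathcal S$ separates an LRN at length $N$. By (1) and Theorem 1, there are $\ell$ and $J$, with $|J|\le K$, such that the errors $e_j=\ell(U^jv)-1$ satisfy

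$$\sum_{0\le j<N,\ j\notin J}|e_j|<1.\tag{7}$$

**Lemma 3 (Annihilating Polynomials).** Assume (7). Let $q(X)=\sum_{k=1}^Tq_kX^{t_k}$ have complex coefficients with $|q_k|\le1$ and exponents $0\le t_k\le N/2$, not necessarily distinct. If $q(U)v=0$, then

$$(N/2-TK)\,|q(1)|\le T.$$

**Proof.** Extend $\ell$ complex-linearly. The identity $\ell(U^jq(U)v)=0$ gives $q(1)=-\sum_kq_ke_{j+t_k}$. For all but at most $TK$ values $j\in\{0,\dots,N/2-1\}$, none of the indices $j+t_k$ is in $J$. Take absolute values, sum over these $j$, and apply (7). ∎

**Theorem 2 (Counting Indicator for Any Number of Cells).** For a $d$-cell LRN, the following are equivalent.

1. There is a tame family that, for infinitely many even $N$, has a member separating the network at length $N$.
2. There is a linear functional $\ell$ with $\ell(v)=\ell(Uv)=\dots=\ell(U^dv)=1$.
3. There is a linear functional $\ell$ with $\ell(h_t)=c(x)+\ell(g_t)$ for every length $t$ and every string $x$ of that length.

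These conditions imply that 1 is an eigenvalue of $U$.

**Proof.** Let $\pi$ be the monic polynomial of least degree with $\pi(U)v=0$. It divides the characteristic polynomial of $U$. We show that each condition is equivalent to $\pi(1)=0$.

**Part 1: necessity.** Under condition 1, apply Lemma 3 to a fixed nonzero scalar multiple of $\pi$ with coefficients in $[-1,1]$. Letting $N\to\infty$ gives $\pi(1)=0$. Under condition 2, we have $\pi(1)=\ell(\pi(U)v)=0$. Condition 3 implies condition 1, using the family of hyperplanes.

**Part 2: sufficiency.** Suppose that $\pi(1)=0$. Set $\ell(q(U)v)=q(1)$ for real polynomials $q$. This is well defined, because $q(U)v=0$ implies that $\pi$ divides $q$. Extend $\ell$ linearly to $\mathbb R^d$. Then $\ell(U^jv)=1$ for all $j$, which gives condition 2 and, by (1), condition 3. ∎

For one cell, condition 2 says that $U=1$ and $a\ne b$. The remaining role of $a/b=-1$ is to remove the offset $\ell(g_t)$. If $a=-b$ and $h_0=0$, there is no offset at any width. In that case some tame readout accepts $BB$ if and only if a linear zero check does.

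## 4 Counting on Sequences of Bounded Length

Trained models are not expected to meet the indicator condition exactly. We measure the deviation by the *gap*

$$\gamma(U)=\min_i|\lambda_i-1|,$$

where $\lambda_1,\dots,\lambda_d$ are the complex eigenvalues of $U$, listed with multiplicity.

**Theorem 3 (Sharp Tolerance).** Fix $d$ and a tame family $\mathcal S$ on $\mathbb R^d$ that contains the linear readouts $\{h:|\ell(h)|<1\}$. Let $\Gamma(N)$ be the supremum of $\gamma(U)$ over all $d$-cell LRNs that some member of $\mathcal S$ separates at length $N$. As $N\to\infty$ through even values,

$$\Gamma(N)=(1+o(1))\;4\,(d!)^{1/d}\,N^{-1-1/d}.$$

The bound is attained asymptotically by diagonal networks with eigenvalues in $(0,1)$ and a linear readout that is correct for $BB$ at every even length up to $N$.

The upper bound holds for every tame family, since the linear readouts can be added to it. Table 1 lists the first cases.

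| Cells | Largest gap at length $N$ | Longest length with gap at least $\gamma$ |
|:-:|:-:|:-:|
| 1 | $4N^{-2}$ | $2\gamma^{-1/2}$ |
| 2 | $4\sqrt2\,N^{-3/2}$ | $32^{1/3}\gamma^{-2/3}$ |
| 3 | $4\cdot6^{1/3}N^{-4/3}$ | $384^{1/4}\gamma^{-3/4}$ |

*Table 1: Leading terms as $N\to\infty$ or $\gamma\to0$. They do not depend on the readout architecture.*

Let $\chi$ be the characteristic polynomial of $U$, and write $\Delta e_j=e_{j+1}-e_j$. For any linear $\ell$, with $e_j=\ell(U^jv)-1$, define

$$p(\tau)=\sum_{r=0}^dN^r(\Delta^re_0)\frac{\tau^r}{r!},\qquad\|p\|=\int_0^1|p(\tau)|\,d\tau .$$

The derivative $p^{(d)}$ is a constant. When all eigenvalues are close to 1, the errors follow this polynomial.

**Lemma 4 (Error Profile).** Consider a sequence of $d$-cell networks and functionals with $N\to\infty$ and $N\max_i|\lambda_i-1|\to0$. If $|J|=o(N)$, then

$$\sum_{0\le j<N,\ j\notin J}|e_j|=(1+o(1))\,N\|p\|,\qquad p^{(d)}=-N^d\chi(1)+o(\|p\|).$$

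**Proof.** Write $\chi(X)=\sum_{r=0}^d\chi_r(X-1)^r$. The hypothesis gives $\varepsilon_r:=N^{d-r}\chi_r\to0$ for $r<d$. Put $w_{j,r}=N^r\Delta^re_j$ for $0\le r\le d$. The Cayley–Hamilton theorem gives $\sum_r\chi_r\Delta^r(e_j+1)=0$, that is,

$$w_{j,d}+\sum_{r<d}\varepsilon_rw_{j,r}=-N^d\chi(1).\tag{8}$$

We have $w_{0,r}=p^{(r)}(0)$, and all norms on polynomials of degree at most $d$ are equivalent. Taking $j=0$ in (8) proves the second claim.

For $r<d$, we have $w_{j+1,r}-w_{j,r}=w_{j,r+1}/N$. Taking differences in (8) gives

$$w_{j+1,d}-w_{j,d}=-\frac1N\sum_{r<d}\varepsilon_rw_{j,r+1}.$$

Thus the vectors $w_j$ satisfy $w_{j+1}=(\mathrm{Id}+E_N/N)w_j$, where $E_N$ tends to the shift $E:(y_0,\dots,y_d)\mapsto(y_1,\dots,y_d,0)$. Consequently $(\mathrm{Id}+E_N/N)^j-\exp(jE/N)\to0$, uniformly for $0\le j\le N$. The first coordinate gives

$$e_j=p(j/N)+o(\|p\|),$$

uniformly in $j$. Both $p$ and $p'$ are $O(\|p\|)$ on $[0,1]$. Therefore $\sum_{j<N}|p(j/N)|=N\|p\|+O(\|p\|)$, and the indices in $J$ contribute $O(|J|\,\|p\|)$. This proves the first claim. ∎

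**Proof of Theorem 3.** We prove a coarse bound (Part 1), sharpen it (Part 2), and give a matching construction (Part 3).

**Part 1: a coarse bound.** Let $N\ge\max(2d,2^{d+2}K)$ and $L=\lfloor N/(2d)\rfloor$. We claim that every $\lambda\in\mathbb C$ has an exponent $1\le m\le L$ with

$$\frac{|1-\lambda^m|}{\max(1,|\lambda|^m)}\ge\frac13\min(1,L|\lambda-1|).\tag{9}$$

If $|1-\lambda^m|\ge1/2$ for some $m\le L$, that exponent works, because the denominator is at most $1+|1-\lambda^m|$. Otherwise $\operatorname{Re}\lambda^m\ge1/2$ and $|\lambda^m|\le3/2$ for all $0\le m\le L$. Then

$$|1-\lambda^L|=|1-\lambda|\,\Big|\sum_{m<L}\lambda^m\Big|\ge L|1-\lambda|/2,$$

and $m=L$ works.

Consider a network separated at length $N$. Choose an exponent $m_i$ as in (9) for each $\lambda_i$, and put

$$q(X)=\prod_{i=1}^d\frac{X^{m_i}-\lambda_i^{m_i}}{\max(1,|\lambda_i|^{m_i})}.$$

This is a multiple of $\chi$, so $q(U)=0$. It expands into $2^d$ terms, with coefficients of modulus at most 1 and exponents at most $N/2$. Lemma 3 and (9) give

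$$\prod_{i=1}^d\min(1,L|\lambda_i-1|)\le\frac{4\cdot6^d}{N}.\tag{10}$$

**Part 2: the constant.** Consider any sequence of networks separated at lengths $N\to\infty$. We may assume that $\gamma(U)\ge N^{-1-1/d}$, since the other networks already satisfy the claimed bound.

Every factor in (10) is then $\Omega(N^{-1/d})$. Their product is $O(1/N)$, so every factor is also $O(N^{-1/d})$. Hence $N\max_i|\lambda_i-1|\to0$, and Lemma 4 applies.

By (7) and Lemma 4, $\|p\|\le(1+o(1))/N$. Fact 4 gives $|p^{(d)}|\le4^dd!\,\|p\|$. The second claim of Lemma 4 now yields

$$\gamma(U)^d\le|\chi(1)|\le(1+o(1))\,\frac{4^dd!}{N^{d+1}}.$$

This is the upper bound.

**Part 3: the construction.** Fix $0<\epsilon<1$, and put $\gamma=(1-\epsilon)\,4(d!)^{1/d}N^{-1-1/d}$. Let $U$ be diagonal with entries

$$\lambda_i=1-\gamma\Big(1+\frac{i-1}N\Big),\qquad i=1,\dots,d,$$

and take $a=-b=(1,\dots,1)$ and $h_0=0$. Then $\gamma(U)=\gamma$ and $\chi(1)=(1+o(1))\gamma^d$, and Lemma 4 applies.

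The vectors $v,Uv,\dots,U^{d-1}v$ form an invertible Vandermonde matrix. By choosing $\ell$, we can therefore prescribe $e_0,\dots,e_{d-1}$, and with them the coefficients of $1,\tau,\dots,\tau^{d-1}$ in $p$. Make these coefficients equal to those of $\beta p^*$, where $\beta=-N^d\chi(1)/d!$ and $p^*$ is the extremal polynomial of Fact 4.

By Lemma 4, the coefficient of $\tau^d$ in $p$ is $\beta+o(\|p\|)$. Hence $\|p-\beta p^*\|=o(\|p\|)$, and so $\|p\|=(1+o(1))|\beta|4^{-d}$. Taking $J=\emptyset$ in Lemma 4 gives

$$\sum_{j<N}|e_j|=(1+o(1))\frac{N^{d+1}\gamma^d}{4^dd!}=(1+o(1))(1-\epsilon)^d,$$

which is below 1 for large $N$.

By (1), $|\ell(h_t)-c(x)|<1$ for every string of length $t\le N$. At even lengths the count is even, so $|\ell(h_t)|<1$ holds exactly on $BB$. Since $\epsilon$ was arbitrary, the lower bound follows. ∎

The proof uses only that $K=o(N)$. By the remark in Section 3.1, the same asymptotic formula holds for readouts that grow with $N$, provided they are Boolean combinations of $o(\sqrt N)$ half-spaces.

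## 5 Limits of the Indicator Conditions

**The AB ratio does not extend.** Take $U=\operatorname{diag}(1,1/4)$, $a=(1,0)$, $b=(0,0)$ and $h_0=(0,1)$. After $t$ tokens, of which $n$ are opening brackets, the state is $(n,4^{-t})$ and the count is $c=2n-t$. With the logistic sigmoid $\sigma$,

$$\frac{\sigma(-n\ln16)}{4^{-t}}=\frac{4^t}{1+16^n}\in\Big[\tfrac12\,4^{-c},\ 4^{-c}\Big).$$

This ratio lies in $[1/2,1)$ exactly when $c=0$. One sigmoid unit and two comparisons therefore accept $BB$ at all lengths, although the counting cell has increments 1 and 0.

**Tameness is needed.** Take one cell with $U=N+2$, $a=-b=1$ and $h_0=0$. Then $h_N\equiv c(x)\pmod{N+1}$. Since $|c(x)|\le N$, the test $\cos(2\pi h_N/(N+1))=1$ accepts exactly the balanced strings of length $N$. With a single periodic unit, the permitted gap is thus unbounded.

**A second recurrent layer avoids the eigenvalue 1.** Let the first layer pass on $x_t$ and compute $f_t=f_{t-1}/2$ from $f_0=1$. Let the second layer compute, from $h_0=0$,

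$$h_t=\tfrac12h_{t-1}+\operatorname{ReLU}(f_t+x_t-1)-\operatorname{ReLU}(f_t-x_t-1).$$

The last two terms together equal $x_t2^{-t}$. Hence $h_t=2^{-t}c(x)$, and a zero check accepts $BB$.

**Input-dependent recurrences also avoid it.** Start at $(1,1)$. Multiply by $\operatorname{diag}(1/2,1/4)$ on an opening bracket and by $\operatorname{diag}(1/4,1/2)$ on a closing bracket. The two coordinates agree exactly on $BB$.

## 6 Conclusions and Future Work

A linear RNN with a fixed tame readout can count at all lengths only if it already contains a linear counter with recurrent weight 1. If all its eigenvalues are at distance at least $\gamma$ from 1, the best attainable length is asymptotically $(4^dd!/\gamma^d)^{1/(d+1)}$. More cells improve the exponent, while a larger fixed readout does not even improve the leading constant.

Our results concern correctness on every string, for fixed $d$. It remains to determine the accuracy on random strings beyond the length bound, and the behaviour when $d$ grows with $N$. We have also not determined the best constant $K$ in Theorem 1. Doing so would help to show how fast a readout must grow before it can benefit from decoding the stored input.

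## A Published Results Used in the Proofs

**Fact 1 (Uniform Finiteness; van den Dries, 1998, Chapter 3).** In a tame family of subsets of $\mathbb R$, the number of connected components is bounded.

**Fact 2 (Definable Strong Erdős–Hajnal Property; Chernikov and Starchenko, 2018, Section 4).** Let $\{R_\theta\}$ be a tame family of subsets of $(\mathbb R^d)^n$, and let $\alpha>0$. There are $\delta>0$ and a tame family $\mathcal P$ on $\mathbb R^d$ with the following property. If $\mu_1,\dots,\mu_n$ are finitely supported probability measures and $(\mu_1\otimes\dots\otimes\mu_n)(R_\theta)\ge\alpha$, then there are $P_i\in\mathcal P$ with

$$\mu_i(P_i)\ge\delta\qquad\text{and}\qquad P_1\times\dots\times P_n\subseteq R_\theta .$$

The inclusion holds for all real points of the $P_i$, including those outside the supports. This form follows from their two-variable Proposition 4.1 by induction on $n$. Apply that proposition to $y_n$ and $(y_1,\dots,y_{n-1},\theta)$, with a point mass on $\theta$, and continue with the fibre of the second set over $\theta$.

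**Fact 3 (Kolmogorov–Rogozin Inequality; Rogozin, 1961).** There is an absolute constant $C_0$ with the following property. Suppose that each of $L$ independent real random variables lies in any given closed interval of length $1/2$ with probability at most $1-\eta$. Then their sum lies in any given closed interval of length $1/2$ with probability at most $C_0/\sqrt{\eta L}$.

**Fact 4 (Korkin–Zolotarev Theorem; see DeVore and Lorentz, 1993, Chapter 3).** The minimum of $\int_0^1|p|$ over real monic polynomials of degree $d$ is $4^{-d}$. It is attained by the monic Chebyshev polynomial $p^*$ of the second kind for $[0,1]$.
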